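# Mixing Points on an Interval: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Randall and Winkler that $n$ dots on the unit interval mix in $\Theta(n^3\log n)$ steps, when each step redraws a random dot uniformly between its neighbors. The upper bound uses one coupling, run in a single phase. The lower bound uses no coupling: the error term of the trapezoid rule for a parabola supplies the variance estimate, from every starting state.

## 1 Introduction

Two standard tools for estimating mixing times, coupling and the second-moment method, become awkward when the state space is continuous. Coupled chains can be extremely close without being equal, and a rare large jump can spoil a worst-case bound on the variance.

Both difficulties arise for the chain called "$n$ dots on an interval," in which a random dot moves to a uniform position between its neighbors. This chain samples the one-dimensional hard-core gas (see [6] for related chains), and its gaps evolve by the energy-exchange rule of Kipnis, Marchioro and Presutti [7].

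Randall and Winkler [12] found the order of its mixing time. For the upper bound, they bring two copies of the chain close together with one coupling and then switch to another. They show that the second is unlikely to fail even once in the time needed to select every dot. For the lower bound, they adapt Wilson's second-moment method [15]. They control large gaps through the monotonicity of certain ratios between the chain and a stationary copy, and they alter the test statistic once a large gap appears.

Caputo, Labbé and Lacoin [2] later proved cutoff for the continuous-time chain, by a much longer argument. Their lower bound is the simplest earlier one that we know. It starts from a specially chosen random state and bounds the second moments of the gaps by comparison with auxiliary chains, using a second partial order on an enlarged state space. Their rough upper bound extends that of [12]. Two-stage couplings also underlie the bounds of Smith [14] for the analogous chain on the complete graph, and of Chen et al. [4] on general graphs.

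We prove the theorem of [12] from scratch, in the following form.

**THEOREM 1.1.** *From a worst-case starting state, the "$n$ dots on an interval" chain has total variation mixing time $t_{\rm mix}=\Theta(n^3\log n)$. More precisely, as $n\to\infty$,*

$$\Big(\frac1{\pi^2}-o(1)\Big)n^3\log n\ \le\ t_{\rm mix}\ \le\ \Big(\frac8{\pi^2}+o(1)\Big)n^3\log n .$$

We keep Wilson's sine weights and variance recursion [15]. From [12] we keep the test event, and the idea of trapping a stationary copy between the two extreme copies (compare [11]). Our coupling is the well-known one in which all copies share a rejection sampler [1, 5, 8]. Order-preserving couplings that make dots agree exactly appear in [3, 9, 12], and turning closeness into agreement at a last update is the theme of one-shot coupling [10, 13].

The simplification comes from two inequalities, (5) and (8) below, which we have not found in earlier work. The first bounds the probability that two coupled dots differ in terms of their expected distance *at the same time*. It removes the second phase and the coupon-collector estimate. The second bounds the variance of the test statistic by the mean of a bounded function. It removes all gap estimates from the lower bound. Each is proved by induction from a one-step calculation.

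## 2 $n$ Dots on an Interval

Let $n\ge2$. A state is a vector $x=(x_1,\dots,x_n)$ with $0\le x_1\le\dots\le x_n\le1$, and we always set $x_0=0$ and $x_{n+1}=1$. One step picks $k\in\{1,\dots,n\}$ uniformly and replaces $x_k$ by a uniform point of $[x_{k-1},x_{k+1}]$. We write $x'$ for the resulting state and $x(t)$ for the state at time $t$. In the coordinatewise order, the smallest state is $\mathbf 0=(0,\dots,0)$ and the largest is $\mathbf 1=(1,\dots,1)$.

Let $\sigma$ be the uniform distribution on states, which is the law of $n$ independent uniform points put in order. A step redraws $x_k$ from its conditional law under $\sigma$, so $\sigma$ is stationary. Put

$$d(t)=\sup_{x(0)}\ \sup_A\ \big|\Pr[x(t)\in A]-\sigma(A)\big|,\qquad t_{\rm mix}=\min\{t: d(t)<1/4\}.$$

Both bounds use the numbers

$$c_k=\sin\frac{k\pi}{n+1},\qquad C=\sum_{k=1}^n c_k,\qquad \rho=1-\frac1n\Big(1-\cos\frac{\pi}{n+1}\Big).$$

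Here $0<\rho<1$ and $\log(1/\rho)\sim\pi^2/(2n^3)$. Since $\sin\frac\pi{n+1}\ge\frac2{n+1}$ and $\sum_{k=1}^n c_k^2=\frac{n+1}2$, we have

$$1/n\le c_k\le1\quad(1\le k\le n),\qquad n/2\le C\le n. \tag{1}$$

For any reals $a_0,\dots,a_{n+1}$ with $a_0+a_{n+1}=0$,

$$\sum_{k=1}^n c_k\Big[\Big(1-\frac1n\Big)a_k+\frac1n\cdot\frac{a_{k-1}+a_{k+1}}2\Big]=\rho\sum_{k=1}^n c_ka_k. \tag{2}$$

Indeed, the coefficients of $a_1,\dots,a_n$ agree because $c_{k-1}+c_{k+1}=2c_k\cos\frac\pi{n+1}$ and $c_0=c_{n+1}=0$. The terms in $a_0$ and $a_{n+1}$ cancel because $c_1=c_n$.

A moved dot lands, on average, midway between its neighbors. Taking $a_k=x_k-\frac12$ in (2) therefore shows that

$$f(x):=\sum_{k=1}^n c_k\big(x_k-\tfrac12\big)\qquad\text{satisfies}\qquad \mathbf E[f(x')\mid x]=\rho f(x). \tag{3}$$

Note that $f(\mathbf 1)=C/2$ and $f(\mathbf 0)=-C/2$.

## 3 The Upper Bound

**LEMMA 3.1.** *For all $t\ge0$, we have $d(t)\le\frac32\,n^2\rho^{t/2}$.*

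*Proof.* We couple copies of the chain as follows. At each step, choose one index $k$ and throw one infinite sequence of independent uniform *darts* at $[0,1]$. Each copy moves its $k$th dot to the first dart that lands in its own interval $[x_{k-1},x_{k+1}]$. If that interval is a single point, the dot stays where it is. Each copy then moves according to the correct law.

This coupling preserves order. For suppose that $y\le x$ but $x_k'<y_k'$. Then

$$y_{k-1}\le x_{k-1}\le x_k'<y_k'\le y_{k+1}\le x_{k+1}.$$

So $x_k'$ and $y_k'$ are distinct darts, each lying in both intervals. But then neither copy could have taken the later of the two.

Run four copies: $x(t)$ from $\mathbf 1$, $y(t)$ from $\mathbf 0$, a stationary copy $u(t)$, and a copy from an arbitrary state. Put $z=x-y\ge0$. The last two copies stay between $y$ and $x$, so they agree whenever $z=0$. This gives the first inequality in

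$$d(t)\le\sum_{k=1}^n\Pr[z_k(t)>0],\qquad\qquad \sum_{k=1}^n\mathbf E[z_k(t)]\le n^2\rho^t. \tag{4}$$

The second follows from (1), since $\sum_k c_k\mathbf E[z_k(t)]=C\rho^t$ by (3).

Fix $\delta\in(0,1]$ and $k\in\{1,\dots,n\}$. We claim that at every time $t$,

$$\Pr[z_k(t)>0]\le\frac{\mathbf E[z_k(t)]}{\delta}+\frac{n\delta}2. \tag{5}$$

This holds at time $0$, when $z_k=1$. The index chosen at each step is independent of the past, and $z_k$ is unchanged if another index is chosen. By induction, it therefore suffices to prove (5) conditionally on dot $k$ having just been chosen.

In terms of the states before that move, let

$$D=z_{k-1}+z_{k+1},\qquad L=u_{k+1}-u_{k-1}.$$

Given those states, $z_k'$ has mean $D/2$. Let $p$ be the conditional probability that $z_k'>0$. The interval $[y_{k-1},x_{k+1}]$ has length at least $L$, and the first dart to land in it is uniform there. Both $x$ and $y$ take this dart unless it falls in $[y_{k-1},x_{k-1}]\cup[y_{k+1},x_{k+1}]$, a set of length at most $D$. Hence

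$$p\le\min\Big(1,\frac DL\Big)\le\sqrt{\frac DL}\le\frac{D}{2\delta}+\frac{\delta}{2L}.$$

Under $\sigma$ the $n+1$ gaps are exchangeable. So $L$ is distributed as the second smallest of $n$ uniform points, with density $n(n-1)s(1-s)^{n-2}$, and $\mathbf E[1/L]=n$. Taking expectations in the last display proves (5).

Summing (5) over $k$ and using (4) gives $d(t)\le n^2(\rho^t/\delta+\delta/2)$. Now take $\delta=\rho^{t/2}$. ∎

Thus $d(t)<1/4$ as soon as

$$t>\frac{2\log(6n^2)}{\log(1/\rho)}\sim\frac8{\pi^2}\,n^3\log n,$$

which is the upper bound in Theorem 1.1.

## 4 The Lower Bound

**LEMMA 4.1.** *For all $t\ge0$, we have $d(t)\ge\dfrac12-\dfrac{12}{n\rho^{2t}}$.*

*Proof.* We compare the variance of $f$ with the mean of a second function $g$. Define

$$g(x)=6\sum_{k=1}^n c_k\,x_k(1-x_k),\qquad Q(x)=\frac1n\sum_{k=1}^n c_k\,(x_{k+1}-x_{k-1})^2 .$$

Moving dot $k$ changes $f$ by at most $c_k(x_{k+1}-x_{k-1})$ in absolute value, and $c_k^2\le c_k$. So

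$$\operatorname{Var}[f(x')\mid x]\le\mathbf E\big[(f(x')-f(x))^2\mid x\big]\le Q(x).$$

By (3) and the law of total variance,

$$\operatorname{Var}f(x(t+1))\le\rho^2\operatorname{Var}f(x(t))+\mathbf E\,Q(x(t)). \tag{6}$$

On the other hand, if $s$ is uniform on $[a,b]$, then

$$\mathbf E[s(1-s)]=\frac{a(1-a)+b(1-b)}2+\frac{(b-a)^2}6 .$$

This is the trapezoid rule with its exact error term. Applying (2) with $a_k=x_k(1-x_k)$, which vanishes for $k=0$ and $k=n+1$, we obtain $\mathbf E[g(x')\mid x]=\rho\,g(x)+Q(x)$. Hence

$$\mathbf E\,g(x(t+1))=\rho\,\mathbf E\,g(x(t))+\mathbf E\,Q(x(t)). \tag{7}$$

The same term drives (6) and (7), so we never need to estimate it. From any fixed starting state, $\operatorname{Var}f(x(0))=0\le g(x(0))$. Since $\rho^2\le\rho$, induction gives

$$\operatorname{Var}f(x(t))\le\mathbf E\,g(x(t))\le\tfrac32\,C\qquad\text{for all }t, \tag{8}$$

where the last inequality is just $s(1-s)\le\frac14$.

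Now start from $\mathbf 1$, so that $\mathbf E f(x(t))=\rho^tC/2$. By Chebyshev's inequality and (1),

$$\Pr[f(x(t))\le0]\le\frac{3C/2}{(\rho^tC/2)^2}=\frac6{C\rho^{2t}}\le\frac{12}{n\rho^{2t}}.$$

The reflection $x_k\mapsto1-x_{n+1-k}$ preserves $\sigma$ and reverses the sign of $f$. Therefore $\sigma(f\le0)\ge\frac12$, and the lemma follows. ∎

Thus $d(t)\ge1/4$ for every

$$t\le\frac{\log(n/48)}{2\log(1/\rho)}\sim\frac1{\pi^2}\,n^3\log n.$$

This completes the proof of Theorem 1.1.

## 5 Remarks

The shorter argument loses nothing in the constants. Ours are $1/\pi^2\approx0.101$ and $8/\pi^2\approx0.811$, where [12] reports $0.1$ and about $1.216$.

When each dot moves at rate one in continuous time, the mixing time is asymptotic to $\pi^{-2}n^2\log n$ [2]. A unit of that time corresponds to $n$ of our steps, so this matches our lower constant. Our upper constant is eight times larger, and we do not recover the cutoff theorem of [2].

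The two halves of the proof are independent apart from the calculations of Section 2. The variance bound (8) holds from every state and at all times, including states with a gap of length one in the middle, which are the ones that defeat a direct application of Wilson's lemma in [12].
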